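# Sufficient Dimension Folding via Distance Covariance: Limit Laws under First Moments and Rates Faster than Root-$n$

Claude

*Autonomous unpublished manuscript*

## Abstract

The distance covariance estimator of the central dimension folding subspace has been analyzed for compactly supported predictors under added regularity conditions. We derive its root-$n$ limit when the predictor and the response have only first moments. We keep the usual independence condition and assume that the predictor is not concentrated on a hyperplane. Nothing else is needed when both structural dimensions equal one; otherwise we also assume an identification and curvature condition. The limit is always normal, with an explicit and possibly singular covariance. Heavy-tailed irrelevant predictors make convergence faster, and an informative atom of the reduced predictor gives exact recovery. For structural dimensions equal to one, we give a necessary and sufficient condition for a nonsingular limit. In that case we also obtain a faster, nonnormal limit under a second moment condition and a power law for near ties.

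## Keywords

asymptotic normality, central dimension folding subspace, distance covariance, heavy tails, U-process

## 1 INTRODUCTION

Longitudinal biomarkers and multichannel signals are naturally recorded as matrices, and their entries may be ordinal, skewed or heavy-tailed. Li et al [7] introduced the central dimension folding subspace (CDFS) to reduce the rows and columns of such a predictor without losing information about the response. Ding and Cook [4] gave further inverse regression estimators, and Xue and Yin [19] took a forward approach. Sheng and Yuan [13] proposed folded-DCOV, which maximizes the distance covariance (DCOV; [16]) between the response and the folded predictor. It extends the vector method of Sheng and Yin [11, 12], which also has robust [5] and functional [20] versions. Other root-$n$ estimators of a sufficient reduction, such as those of Ma and Zhu [9] and Xu et al [18], use smoothing and require smooth distributions.

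Folded-DCOV can be computed for any data, but its theory is more restrictive. The main result of [13], Proposition 3, asserts root-$n$ asymptotic normality under an independence condition. It assumes a compactly supported predictor, finite variances for six kernels, and a nonsingular Hessian. The Hessian is defined after discarding pairs of observations whose projections are close.

In this article we study the same estimator under the same independence condition, for a nondegenerate predictor. We assume only first moments, as in the definition of DCOV in [16]. If a structural dimension exceeds one, we also assume that the CDFS is the unique maximizer of the population criterion and that the curvature there is positive, possibly infinite. Under these conditions we prove the following.

1. The root-$n$ limit is always normal, with an explicit and possibly singular covariance. No density, second moment or truncation is needed.
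2. The error satisfies a bound that improves as the irrelevant predictors become heavier-tailed. For smooth distributions whose reduced predictor has finite variance, no estimator improves this bound locally uniformly.
3. If the reduced predictor has an atom that is informative about the response, the CDFS is recovered exactly with probability tending to one.
4. When both structural dimensions are one, we characterize the distributions with a nonsingular limit. We also find a nonnormal limit at rate $n^{-1/(2\gamma)}$, $0<\gamma<1$, under a second moment condition and a power law for near ties.

To our knowledge these results are also new for vector predictors. The U-process approach follows Nolan and Pollard [10] and Sherman [14], and we use the Hilbert space form of DCOV in Lyons [8]. Faster rates of the two kinds found here are known in parametric M-estimation: see Davis et al [2] for heavy-tailed regressors and Knight [6] for singular error distributions.

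Section 2 states the results, Section 3 works out four models, and Section 4 discusses limitations. Proofs are in the Appendix.

## 2 METHODOLOGY

### 2.1 The CDFS and the independence condition

Let $X$ be a $p_l\times p_r$ random matrix and let $Y\in R^q$. We write $|\cdot|$ for Euclidean, Frobenius and Hilbert norms, and $\|\cdot\|$ for the operator norm. Put $\operatorname{sgn}(u)=u/|u|$ and $\operatorname{sgn}(0)=0$. A prime on a random variable denotes an independent copy.

The CDFS is the smallest space $\mathrm{Span}(\beta\otimes\alpha)$ such that $Y\perp\!\!\!\perp X\mid\alpha^TX\beta$. Here $\alpha\in R^{p_l\times d_l}$ and $\beta\in R^{p_r\times d_r}$ have orthonormal columns, and we put $d=d_ld_r$. Complete them to orthogonal matrices $(\alpha,\alpha_\perp)$ and $(\beta,\beta_\perp)$, and let

$$U=vec(\alpha^TX\beta),\quad W_{21}=\alpha_\perp^TX\beta,\quad W_{12}=\alpha^TX\beta_\perp,\quad W_{22}=\alpha_\perp^TX\beta_\perp .$$

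The vector $W$ collects the entries of the last three blocks. Write $\tilde U=U-U'$ and $\tilde W=W-W'$. The independence condition of [13] is $U\perp\!\!\!\perp W$. Together with sufficiency, it is equivalent to $(Y,U)\perp\!\!\!\perp W$.

**Assumption 1.** $E|X|+E|Y|<\infty$; $vec(X)$ is not concentrated on an affine hyperplane; $(Y,U)\perp\!\!\!\perp W$; and $Y$ is not independent of $U$.

### 2.2 The population criterion

Let $\mu=E|Y-Y'|$ and

$$K(y,y')=|y-y'|-E|y-Y|-E|y'-Y|+\mu .$$

The squared DCOV between $Y$ and an integrable vector $Z$ is $\mathcal V^2(Y,Z)=E\{K(Y,Y')|Z-Z'|\}$. We abbreviate $K(Y,Y')$ to $K$ inside expectations. With $c_d=\pi^{(d+1)/2}/\Gamma\{(d+1)/2\}$, define

$$g(t)=-E(Ke^{it^T\tilde U}),\qquad \nu(dt)=\frac{g(t)\,dt}{c_d|t|^{d+1}},\qquad M=E\{K\,\tilde U\operatorname{sgn}(\tilde U)^T\}.$$

Then $\nu$ is a nonnegative measure on $R^d$ with total mass $\mathcal V^2(Y,U)>0$.

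Kronecker subspaces near the CDFS are indexed by $h=(A,B)$, viewed as a vector, through the orthonormal bases

$$a_h=(\alpha+\alpha_\perp A)(I+A^TA)^{-1/2},\qquad b_h=(\beta+\beta_\perp B)(I+B^TB)^{-1/2}.$$

Define the matrices $\Delta_h$ and $S_h$ by

$$\Delta_hW=vec(A^TW_{21}+W_{12}B),\qquad S_h=B^TB\otimes I+I\otimes A^TA .$$

The curvature of the criterion at the CDFS is

$$H(h)=2\int \mathrm{Var}(t^T\Delta_hW)\,\nu(dt)+\mathrm{tr}(MS_h).\tag{1}$$

It may equal $+\infty$. The set $\mathcal T=\{h:H(h)<\infty\}$ is a linear subspace, on which $H$ is a quadratic form.

**Assumption 2.** (a) Among $a\in R^{p_l\times d_l}$ and $b\in R^{p_r\times d_r}$ with orthonormal columns, $\mathcal V^2\{Y,vec(a^TXb)\}$ is maximal exactly when $\mathrm{Span}(b\otimes a)=\mathrm{Span}(\beta\otimes\alpha)$. (b) $H(h)\in(0,\infty]$ for every $h\ne0$.

**Proposition 1.** *Under Assumption 1, Assumption 2 holds whenever*

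$$\mathcal V^2\{Y,(L_2\otimes L_1)U\}\le\mathcal V^2(Y,U)\tag{2}$$

*for all $L_1\in R^{d_l\times d_l}$ and $L_2\in R^{d_r\times d_r}$ of operator norm at most one. Condition (2) always holds if $d_l=d_r=1$. It also holds if the law of $(Y,U)$ is invariant under orthogonal transformations of $U$.*

Part (b) of Assumption 2 takes the place of the Hessian assumption in [13]. Part (a) is stated in [13, Proposition 1] as a consequence of independence, but it must be assumed when $d>1$. To see this, let $X$ be $3\times1$ and let $Y$ be Bernoulli$(1/2)$. Given $Y$, let $X$ be an equal mixture of $N\{(2Y-1)e_1,I\}$ and $N(e_2,I)$. The likelihood ratio is $(e^{x_1}+e^{x_2})/(e^{-x_1}+e^{x_2})$, so the CDFS is $\mathrm{Span}(e_1,e_2)$ and Assumption 1 holds. Here DCOV depends only on the difference of the two class densities, which is symmetric in $x_2$ and $x_3$. Thus $\mathrm{Span}(e_1,e_3)$ has the same criterion value as the CDFS.

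### 2.3 The folded-DCOV estimator

Let $(X_k,Y_k)$, $k=1,\ldots,n$, be a random sample. Let $(K_{kl})$ be the matrix $(|Y_k-Y_l|)$ after subtracting its row and column means and adding its grand mean. The estimator of [13] is any measurable

$$(\alpha_n,\beta_n)\in\arg\max_{a^Ta=I_{d_l},\ b^Tb=I_{d_r}}\ \frac1{n^2}\sum_{k,l}K_{kl}\,|a^T(X_k-X_l)b| .\tag{3}$$

When $\alpha^T\alpha_n$ and $\beta^T\beta_n$ are nonsingular, there is a unique $h_n$ such that $a_{h_n}$ and $b_{h_n}$ have the same spans as $\alpha_n$ and $\beta_n$. We measure the estimation error by $h_n$.

### 2.4 Asymptotic properties

Define

$$N(\Delta)=E\min(|\Delta W|^2,1),\qquad N(h)=N(\Delta_h).$$

Call $u$ an *informative atom* if $P(U=u)>0$ and the law of $Y$ given $U=u$ differs from the law of $Y$.

**Proposition 2.** *Under Assumptions 1 and 2, $h_n$ is defined with probability tending to one, and*

$$|h_n|^2+N(h_n)=O_p(n^{-1}).$$

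*If there is an informative atom, then $P\{\mathrm{Span}(\beta_n\otimes\alpha_n)=\mathrm{Span}(\beta\otimes\alpha)\}\to1$.*

To describe the limit, let

$$\zeta(y,u)=E\{K(y,Y')\operatorname{sgn}(u-U')\}.$$

This function is bounded by $3\mu$. Define a random vector $\xi\in\mathcal T$ and a symmetric operator $J$ on $\mathcal T$ by

$$h^T\xi=2\,\zeta(Y,U)^T\Delta_h(W-EW),\qquad h^TJh=H(h),\qquad h\in\mathcal T.$$

Since $\nu$ is nonzero and absolutely continuous, $\Delta_hW$ has finite variance for $h\in\mathcal T$. Hence $\xi$ has mean zero and finite variance. Our main result is the following.

**Proposition 3.** *Under Assumptions 1 and 2,*

$$\sqrt n\,h_n=\frac1{\sqrt n}\sum_{k=1}^nJ^{-1}\xi_k+o_p(1)\xrightarrow{D}N(0,V),$$

*where $V=J^{-1}\mathrm{Cov}(\xi)J^{-1}$ on $\mathcal T$ and $V=0$ on $\mathcal T^\perp$.*

**Corollary 1.** *Under the same assumptions, let $(A,B)\sim N(0,V)$. There are orthogonal matrices $Q_{1n}$ and $Q_{2n}$ such that*

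$$\sqrt n(\alpha_nQ_{1n}-\alpha,\ \beta_nQ_{2n}-\beta)\xrightarrow{D}(\alpha_\perp A,\ \beta_\perp B).$$

*Moreover, $\sqrt n(\beta_n\beta_n^T\otimes\alpha_n\alpha_n^T-\beta\beta^T\otimes\alpha\alpha^T)$ converges in distribution to $C+C^T$, where $C=\beta\beta^T\otimes\alpha_\perp A\alpha^T+\beta_\perp B\beta^T\otimes\alpha\alpha^T$.*

Both data analyses in [13] select $d_l=d_r=1$. In that case $\Delta_hW=h^TT$, where $T=(W_{21}^T,W_{12})^T$. Put $\kappa=\int t^2\nu(dt)\in(0,\infty]$. Let $\Sigma$ be the covariance of the orthogonal projection of $T$ onto $\{h:E(h^TT)^2<\infty\}$.

**Corollary 2.** *Let $d_l=d_r=1$ and let Assumption 1 hold. Then $V=0$ if $\kappa=\infty$, and otherwise*

$$V=4E\{\zeta(Y,U)^2\}\ \Sigma\,\{\mathcal V^2(Y,U)I+2\kappa\Sigma\}^{-2}.\tag{4}$$

*The limit is nonsingular if and only if $\kappa<\infty$ and $E|T|^2<\infty$. If $U$ has a density $f$, then $\kappa=2\int\mathcal E(u)f(u)^2du$, where $\mathcal E(u)$ is the energy distance between the law of $Y$ given $U=u$ and the law of $Y$.*

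The second derivative of $|u|$ vanishes away from zero. The term $2\kappa\Sigma$ in (4) therefore comes entirely from near ties, and it is lost if close pairs are discarded before differentiating. When near ties are frequent enough, they change the rate.

**Proposition 4.** *Let $d_l=d_r=1$, let Assumption 1 hold, and let $E|T|^2<\infty$. Suppose that, for some $c>0$ and $0<\gamma<1$,*

$$-E[K\,1\{|\tilde U|\le r\}]\sim cr^\gamma\qquad(r\downarrow0).\tag{5}$$

*Put $\Phi(h)=c(1+\gamma)^{-1}E|h^T(T-T')|^{1+\gamma}$. Then*

$$n^{1/(2\gamma)}h_n\xrightarrow{D}(\nabla\Phi)^{-1}(\Xi),\qquad \Xi\sim N\big(0,\,4E\{\zeta(Y,U)^2\}\Sigma\big).$$

*The limit is nonzero almost surely and is not normal.*

Heavy tails are the other source of faster rates, because $N(h)/|h|^2\to\infty$ as $h\to0$ along a direction of infinite variance. For smooth distributions, $N$ gives the best possible rate.

**Proposition 5.** *Let $P_0$ satisfy Assumption 1, with $E|U|^2<\infty$. Suppose that the Hellinger distances between the laws of $(Y,U)$ and $(Y,U+z)$, and between those of $W$ and $W+z$, are $O(|z|)$. For each small $h$ there is a law $P_h$ that satisfies Assumption 1 with $(a_h,b_h)$ in place of $(\alpha,\beta)$, and whose squared Hellinger distance from $P_0$ is $O\{N(h)\}$.*

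*Consequently, if $z_n\to0$ and $nN(z_n)\to1$, no estimator $\hat h$ satisfies both $nN(\hat h)=o_p(1)$ under $P_0$ and $nN(\hat h-z_n)=o_p(1)$ under $P_{z_n}$.*

### 2.5 Unknown $d_l$ and $d_r$

Part of the conclusion survives without Assumption 2, and with only upper bounds on the dimensions, if the constraints in (3) are relaxed.

**Proposition 6.** *Let Assumption 1 hold, and fix $d_1\ge d_l$ and $d_2\ge d_r$. Let $(\hat a,\hat b)$ maximize the criterion in (3) over $a\in R^{p_l\times d_1}$ and $b\in R^{p_r\times d_2}$ with $\|a\|\le1$ and $\|b\|\le1$. Then*

$$|(I-\beta\beta^T\otimes\alpha\alpha^T)(\hat b\otimes\hat a)|=O_p(n^{-1/2}),$$

*and the population criterion at $(\hat a,\hat b)$ is at least $\mathcal V^2(Y,U)-o_p(1)$.*

The relaxed estimate thus lies asymptotically inside the CDFS. We do not claim that it spans the CDFS.

## 3 EXAMPLES

In all four models $d_l=d_r=1$, $Y$ is Bernoulli$(1/2)$, and $W$ has i.i.d. entries independent of $(Y,U)$. Let $F_y$ be the distribution function of $U$ given $Y=y$, and let $f_y$ be its density when one exists. Here $K(y,y')=-2(y-\frac12)(y'-\frac12)$.

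*Model 1*: $U\mid Y\sim N(2Y-1,1)$, and the entries of $W$ have variance one. Formula (4) gives

$$V=\frac{16\,E\{F_1(U)-F_0(U)\}^2}{\{\int(F_1-F_0)^2+2\int(f_1-f_0)^2\}^2}\,I .$$

*Model 2*: $U$ is as in model 1, and the entries of $W$ are Student $t_m$ with $1<m\le2$. As $h\to0$, we have $N(h)\asymp|h|^m$ for $m<2$ and $N(h)\asymp|h|^2\log(1/|h|)$ for $m=2$. For one coordinate of $h$ this is a direct integration. The general upper bound follows from subadditivity of $\sqrt N$, and the lower bound from symmetry and independence of the entries. The location Fisher informations are finite, so Proposition 5 applies.

*Model 3*: $f_0=1$ and $f_1(u)=(\gamma/2)u^{\gamma/2-1}$ on $(0,1)$, with $0<\gamma<1$. The entries of $W$ are uniform, so $X$ has a density and compact support. The left side of (5) equals

$$\tfrac18\iint_{|u-u'|\le r}(f_1-f_0)(u)(f_1-f_0)(u')\,du\,du' .$$

The terms involving $f_0$ are $O(r)$. Rescaling the remaining term gives (5) with

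$$c=\frac{\gamma^2}{32}\iint_{s,s'>0,\ |s-s'|\le1}(ss')^{\gamma/2-1}\,ds\,ds'<\infty .$$

*Model 4*: $U\mid Y$ is Bernoulli$(1/4+Y/2)$, and the entries of $W$ are normal. Both atoms are informative.

Table 1. Asymptotic behavior of folded-DCOV

| Model | Order of $h_n$ | Conclusion | Result |
|---|---|---|---|
| 1 | $n^{-1/2}$ | nonsingular normal limit | Corollary 2 |
| 2, $m=2$ | $(n\log n)^{-1/2}$ | optimal rate | Propositions 2 and 5 |
| 2, $m<2$ | $n^{-1/m}$ | optimal rate | Propositions 2 and 5 |
| 3 | $n^{-1/(2\gamma)}$ | nonnormal limit | Proposition 4 |
| 4 | $P(h_n=0)\to1$ | exact recovery | Proposition 2 |

## 4 DISCUSSION

Under Assumptions 1 and 2, folded-DCOV is root-$n$ consistent and asymptotically normal whatever the tails and the smoothness of the distribution. Heavy-tailed irrelevant predictors and frequent near ties can make the population curvature infinite. The estimator then converges faster in the affected directions.

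Our limit results hold for a fixed distribution and fixed $p_l$ and $p_r$, and they concern the global maximizer. They retain the independence condition. Under heavy tails we obtain the rate but not the limit law at that rate. The rate in Proposition 4 is exact for folded-DCOV, but we do not claim that it is optimal among all estimators.

## APPENDIX A

### A.1 Preliminaries

The triangle inequality gives $|K(y,y')|\le2E|y'-Y|+\mu$. Hence

$$\sup_yE|K(y,Y')|\le3\mu,\qquad E(|K||X-X'|)<\infty.\tag{A1}$$

There is a map $\phi$ from $R^q$ to a separable Hilbert space with $|\phi(y)-\phi(y')|^2=2|y-y'|$. Distinct laws with finite first moments give distinct means of $\phi$ [8]. Center it so that $E\phi(Y)=0$, and write $\phi_k=\phi(Y_k)$ and $\bar\phi=n^{-1}\sum\phi_k$. Then

$$K(y,y')=-\langle\phi(y),\phi(y')\rangle,\qquad K_{kl}=-\langle\phi_k-\bar\phi,\phi_l-\bar\phi\rangle,\qquad E|\phi(Y)|^2=\mu .$$

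In particular, $EK^2\le\mu^2$, $|\bar\phi|=O_p(n^{-1/2})$, and $g(t)=|E\{\phi(Y)e^{it^TU}\}|^2$. Put $\eta(u)=E\{\phi(Y)\mid U=u\}$. An atom $u$ is informative exactly when $\eta(u)\ne0$.

A class of functions with envelope $F$ is *Euclidean* [10] if its $L^1(Q)$ covering number at radius $\epsilon\int F\,dQ$ is at most $C_0\epsilon^{-C_1}$, for $0<\epsilon\le1$ and all measures $Q$ with $0<\int F\,dQ<\infty$. A semialgebraic family is VC-subgraph [15]. Each of its subfamilies is therefore Euclidean for any envelope, with constants depending only on the whole family.

The property is preserved under sums. It is also preserved under multiplication by a fixed function, by absorbing that function into $Q$. Finally, it is preserved under integrating out a variable, with the integrated envelope, by using a product measure.

Let $P_n$ be the empirical measure of i.i.d. variables $O_k$. Let $\pi_2f$ be the degenerate part in the Hoeffding decomposition of a symmetric kernel $f$. We use three facts about Euclidean classes.

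**(E1)** With an integrable envelope, the uniform law of large numbers holds for sample means and for U-statistics of order two [10, Theorem 7].

**(E2)** With a square integrable envelope, the class is Donsker and $E\sup|(P_n-P)f|\le C(PF^2/n)^{1/2}$ [17, Theorems 2.5.2 and 2.14.1].

**(E3)** For symmetric kernels with an integrable envelope,

$$E\sup\Big|\sum_{k\ne l}\pi_2f(O_k,O_l)\Big|\le C\,E\Big\{\sum_{k\ne l}F(O_k,O_l')^2\Big\}^{1/2}.$$

For (E3), decoupling and randomization [3, Theorem 3.5.3] bound the left side by a multiple of $E\sup|\sum\epsilon_k\epsilon_l'\pi_2f(O_k,O_l')|$, with independent random signs. Jensen's inequality replaces $\pi_2f$ by $f$ at the cost of a factor 4. The entropy bound for Rademacher chaos [3, Corollary 5.1.8], applied given the samples, then yields (E3).

Below, $L$ and $\Delta$ have a common fixed number $d'$ of rows. Write $v(L,\Delta)=\mathcal V^2(Y,LU+\Delta W)$, let $v_n$ be its sample version, and put

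$$D_L(\Delta)=v(L,0)-v(L,\Delta),\qquad Z_n(L,\Delta)=(v_n-v)(L,\Delta)-(v_n-v)(L,0).$$

By (A1), $v$ is Lipschitz. The sequence $\delta_n\downarrow0$ is arbitrary. Factors written $o_p(\cdot)$ and $O_p(\cdot)$ do not depend on the parameters.

### A.2 Proof of Proposition 1

The identity $|z|=\int(1-\cos t^Tz)\,dt/(c_{d'}|t|^{d'+1})$ from [16], Fubini's theorem and independence give

$$D_L(\Delta)=E\rho_L(\Delta\tilde W),\tag{A2}$$

where

$$\rho_L(z)=-E\{K(|L\tilde U+z|-|L\tilde U|)\}=\int\frac{(1-\cos t^Tz)\,g(L^Tt)}{c_{d'}|t|^{d'+1}}\,dt\ge0 .$$

**Lemma 1.** *For each $c_0>0$ there is $c>0$ such that $D_L(\Delta)\ge cN(\Delta)\ge c^2|\Delta|^2$ whenever $\|L\|\le1$, $\|\Delta\|\le1$ and $v(L,0)\ge c_0$.*

*Proof.* Let $\tilde N(\Delta)=E\min(|\Delta\tilde W|^2,1)$. Both $N$ and $\tilde N$ are continuous and positive away from zero. Both satisfy $N(s\Delta)\ge s^2N(\Delta)$ for $0\le s\le1$, so both are at least a multiple of $|\Delta|^2$ on the unit ball. Choose $R$ with $P(|W'|\le R)\ge1/2$. Restricting to this event gives

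$$N(\Delta)\le4\tilde N(\Delta)+2R^2|\Delta|^2\le C\tilde N(\Delta).$$

If $v(L_0,0)>0$, continuity of $g$ shows that $g(L^Tt)/|t|^{d'+1}$ is bounded below on some ball, for all $L$ near $L_0$. The integral of $1-\cos t^Tz$ over a ball is at least a multiple of $\min(|z|^2,1)$. Compactness now gives $\rho_L(z)\ge c\min(|z|^2,1)$ uniformly in the stated $L$, and (A2) completes the proof. ∎

For $a,b$ as in Assumption 2, write $vec(a^TXb)=LU+\Delta W$. Here $L=b^T\beta\otimes a^T\alpha$ and $\|\Delta\|\le1$. By (A2) and (2),

$$v(L,\Delta)\le v(L,0)\le v(I,0).$$

If equality holds throughout, Lemma 1 forces $\Delta=0$, that is, $\mathrm{Span}(b\otimes a)=\mathrm{Span}(\beta\otimes\alpha)$. The converse follows from rotation invariance. This proves part (a).

Next, $vec(a_h^TXb_h)=L_h(U+G_hW)$, where

$$G_hW=\Delta_hW+vec(A^TW_{22}B),$$

$$L_h=(I+B^TB)^{-1/2}\otimes(I+A^TA)^{-1/2}=I-\tfrac12S_h+O(|h|^4).$$

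We have $|L_hz|-|z|=-\frac12z^TS_h\operatorname{sgn}(z)+O(|h|^4|z|)$, and $z\mapsto z\operatorname{sgn}(z)^T$ is Lipschitz. So (A1) gives, for bounded $G$,

$$v(L_h,L_hG)-v(I,G)=-\tfrac12\mathrm{tr}(MS_h)+O(|h|^2|G|+|h|^4).\tag{A3}$$

Taking $G=0$ and scaling $h$ to zero, (2) implies $\mathrm{tr}(MS_h)\ge0$. The integral in (1) is positive for $h\ne0$, because $\Delta_h\ne0$ and $W$ is nondegenerate. This proves part (b).

If $d=1$, then $v(L,0)=|L|\,v(I,0)$, which gives (2). In general $|Lz|$ is proportional to the average of $|\theta^TLz|$ over unit vectors $\theta$. Under orthogonal invariance, $v(L,0)$ is therefore a fixed nonnegative multiple of the average of $|L^T\theta|$, which again gives (2). ∎

### A.3 Proof of consistency

**Lemma 2.** *The Lipschitz constant of $v_n-v$ tends to zero in probability.*

*Proof.* The functions $y'\mapsto|y-y'|-|y|$ form a Euclidean class with envelope $|y'|$. By (E1), $\sup_y|n^{-1}\sum_jK(y,Y_j)|=o_p(1)$. Since $(K_{kl})$ is the double centering of $(K(Y_k,Y_l))$, it follows that

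$$\max_{k,l}|K_{kl}-K(Y_k,Y_l)|=o_p(1).$$

We may therefore replace $K_{kl}$ by $K(Y_k,Y_l)$. Now apply (E1) to the kernels

$$K(y,y')\,\frac{|\Gamma_1(x-x')|-|\Gamma_2(x-x')|}{|\Gamma_1-\Gamma_2|},\qquad\Gamma_1\ne\Gamma_2,$$

where $x=(u,w)$. Their envelope $|K||x-x'|$ is integrable by (A1). ∎

Since $v_n$ and $v$ vanish at zero, Lemma 2 gives uniform convergence on bounded sets. Under Assumption 2(a), compactness shows that the estimated subspace is consistent. Hence $h_n$ is defined with probability tending to one, and $h_n=o_p(1)$.

Let $\mathcal C_n(h)=v_n(L_h,L_hG_h)-v_n(I,0)$, so that $h_n$ maximizes $\mathcal C_n$. We have $(L_h,L_hG_h)-(I,\Delta_h)=O(|h|^2)$. Lemma 2 and (A3) thus give, for $|h|\le\delta_n$,

$$\mathcal C_n(h)=-D_I(G_h)-\tfrac12\mathrm{tr}(MS_h)+Z_n(I,\Delta_h)+o_p(1)|h|^2.\tag{A4}$$

Suppose now that there is no informative atom. For every $y$, the signed measure $E\{K(y,Y');U'\in du'\}$ then has no atoms. Consequently

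$$\psi(y,u)=E\{K(y,Y')|u-U'|\}$$

is continuously differentiable in $u$, with bounded gradient $\zeta(y,u)$. It follows that $\rho_I(z)=-E\{\psi(Y,U+z)-\psi(Y,U)\}$ has a bounded continuous gradient. This gradient vanishes at zero because $\rho_I$ is even.

By (A2), $D_I$ is therefore continuously differentiable with zero derivative at zero, and $D_I(G_h)-D_I(\Delta_h)=o(|h|^2)$. Writing $D(h)=D_I(\Delta_h)$, we obtain in this case

$$\mathcal C_n(h)=-D(h)-\tfrac12\mathrm{tr}(MS_h)+Z_n(I,\Delta_h)+o_p(1)|h|^2.\tag{A5}$$

### A.4 Proof of $\sqrt n$-consistency

The next lemma is the main step. It bounds the sampling error by $N(\Delta)$, which remains finite when $W$ has infinite variance.

**Lemma 3.** *Let Assumption 1 hold.*

*(a) For every $\epsilon>0$,*

$$\sup_{\|L\|\le1,\ \|\Delta\|\le1}\{|Z_n(L,\Delta)|-\epsilon N(\Delta)\}=O_p(n^{-1}).$$

*(b) Suppose that there is no informative atom. For $|\Delta_1|,|\Delta_2|\le\delta_n$ with $E|\Delta_1W|^2<\infty$,*

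$$Z_n(I,\Delta_1+\Delta_2)-Z_n(I,\Delta_2)=2P_n\{\zeta^T\Delta_1(W-EW)\}+o_p(n^{-1/2})(|\Delta_1|+|\Delta_2|).$$

*Proof.* For $o=(y,u,w)$, put

$$r(o,o')=|L(u-u')+\Delta(w-w')|-|L(u-u')|,\qquad f(o,o')=K(y,y')\,r(o,o').$$

Let $f^{(1)}(o)=Ef(o,O')$ and $r_{kl}=r(O_k,O_l)$. Note that $|r|\le|\Delta||w-w'|$.

*Step 1: reduction to an empirical process.* We have

$$v_n(L,\Delta)-v_n(L,0)=\frac1{n^2}\sum_{k\ne l}f(O_k,O_l)+2\Big\langle\bar\phi,\frac1{n^2}\sum_{k,l}r_{kl}\phi_k\Big\rangle-\frac{|\bar\phi|^2}{n^2}\sum_{k,l}r_{kl}.$$

The last term is $O_p(n^{-1})|\Delta|$. So is the error made by replacing $n^2$ with $n(n-1)$ in the first term.

The class of all $f/|\Delta|$ is Euclidean with envelope $|K||w-w'|$. Apply (E3), and then Jensen's inequality given the $W$ variables. This gives

$$E\sup_{L,\Delta}\frac1{n^2|\Delta|}\Big|\sum_{k\ne l}\pi_2f(O_k,O_l)\Big|\le Cn^{-3/2}E\Big(\sum_k|W_k|^2\Big)^{1/2}=o(n^{-1/2}).$$

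The last equality holds because the expectation is at most $R\sqrt n+nE[|W|1\{|W|>R\}]$ for every $R$. Hence

$$Z_n(L,\Delta)=2(P_n-P)f^{(1)}+2\Big\langle\bar\phi,\frac1{n^2}\sum_{k,l}r_{kl}\phi_k\Big\rangle+o_p(n^{-1/2})|\Delta|.\tag{A6}$$

The last two terms are $O_p(n^{-1/2})|\Delta|$. Since $|\Delta|^2\le CN(\Delta)$, they are at most $\epsilon N(\Delta)+O_p(n^{-1})$ for any fixed $\epsilon>0$. It remains to prove (a) for $(P_n-P)f^{(1)}$.

*Step 2: local envelopes.* Let $s_j=2^j/\sqrt n$ and

$$\mathcal K_j=\{\Delta:\|\Delta\|\le1,\ N(\Delta)\le s_j^2\},\qquad m_j(w)=\sup_{\Delta\in\mathcal K_j}|\Delta w| .$$

Let $e$ be the dimension of the space of matrices $\Delta$. The set $\mathcal K_j$ is compact and spans this space. Choose $e$ of its elements with maximal absolute determinant. By Cramer's rule, every element of $\mathcal K_j$ is a combination of them with coefficients in $[-1,1]$. With $\bar m_j=\min(m_j,1)$, Minkowski's inequality gives

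$$p_j:=P\{m_j(W)>1\}\le E\bar m_j(W)^2\le e^2s_j^2.$$

Split the integral defining $f^{(1)}$ according to whether $m_j(w)$ and $m_j(w')$ are both at most one. By (A1) and independence, the part where they are has envelope $3\mu\{\bar m_j(w)+E\bar m_j(W)\}$.

In the other part, subtract $K(y,y')\{|Lu+\Delta(w-w')|-|Lu|\}$ from $f$. This does not change the integral, because $EK(y,Y')=0$ and $Y'\perp\!\!\!\perp W'$. The new integrand is bounded by $2|K(y,y')||u'|$. This part therefore has envelope

$$2\chi(y)\,[1\{m_j(w)>1\}+p_j],\qquad\chi(y)=E\{|K(y,Y')||U'|\}.$$

By (A1), $E\chi(Y)<\infty$. Split this part once more, according to whether $\chi(y)\le R$ or $\chi(y)>R$.

We have written $f^{(1)}$ as a sum of three pieces. By Section A.1, the first two range over Euclidean classes for the stated envelopes, with constants free of $j$ and $n$. These envelopes have $L^2$ norm at most $C(1+R)s_j$. By (E2) and Markov's inequality, the contribution of these two pieces to $\sup_{L,\,\Delta\in\mathcal K_j}|(P_n-P)f^{(1)}|$ exceeds $\epsilon s_j^2$ for some $j\ge j_0$ with probability at most

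$$C(1+R)2^{-j_0}/\epsilon.\tag{A7}$$

*Step 3: the remaining piece.* Let $\chi_R=\chi1\{\chi>R\}$. For $p_j>0$, put

$$M_j=p_j^{-1}P_n[\chi_R(Y)1\{m_j(W)>1\}].$$

The events $\{m_j(W)>1\}$ increase with $j$ and are independent of $Y$. So, as $j$ decreases, $M_j$ is a nonnegative martingale with mean $E\chi_R(Y)$. Doob's inequality gives

$$P\big(\sup_jM_j>t\big)\le E\chi_R(Y)/t,$$

a weighted form of the bound of Daniels [1]. The third piece contributes at most

$$2e^2s_j^2\{M_j+P_n\chi_R+2E\chi_R(Y)\},$$

and it vanishes almost surely if $p_j=0$. For large $R$, this is at most $\epsilon s_j^2$ for all $j$, with probability arbitrarily close to one.

Fix such an $R$, and then choose $j_0$ to make (A7) small. For each $\Delta$, use the smallest $j\ge j_0$ with $\Delta\in\mathcal K_j$. With probability arbitrarily close to one,

$$|(P_n-P)f^{(1)}|\le2\epsilon\max\{4N(\Delta),\,4^{j_0}/n\}$$

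for all $L$ and $\Delta$ in the unit balls. Since $\epsilon$ is arbitrary, (a) follows.

*Step 4: proof of (b).* Take $L=I$ and $|\Delta|\le2\delta_n$. Then

$$r(O,O')=\operatorname{sgn}(\tilde U)^T\Delta\tilde W+1\{\tilde U=0\}|\Delta\tilde W|+r^*,$$

where

$$|r^*|\le|\Delta|\,1\{\tilde U\ne0\}\min(2|\tilde W|,\ \delta_n|\tilde W|^2/|\tilde U|).$$

By dominated convergence, $r^*$ contributes $o_p(1)|\Delta|$ to $n^{-2}\sum r_{kl}\phi_k$.

After multiplication by $\phi(Y)$, each of the first two terms has mean zero. For the first this is because $E\tilde W=0$. The second has mean $E|\Delta\tilde W|\sum_uP(U=u)^2\eta(u)=0$. Both terms are positively homogeneous and Lipschitz in $\Delta$, with integrable Lipschitz constants. The law of large numbers for Hilbert-valued U-statistics, applied on a finite net of the unit sphere, shows that they also contribute $o_p(1)|\Delta|$. Thus (A6) becomes

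$$Z_n(I,\Delta)=2(P_n-P)f^{(1)}_\Delta+o_p(n^{-1/2})|\Delta|,$$

where $f_\Delta^{(1)}(o)=E\{\psi(y,u+\Delta(w-W'))-\psi(y,u)\}$.

Let $\Pi$ be the orthogonal projection onto $\{c:E(c^TW)^2<\infty\}$, so that $\Delta_1=\Delta_1\Pi$. Consider the functions

$$\frac{f^{(1)}_{\Delta_1+\Delta_2}(o)-f^{(1)}_{\Delta_2}(o)-\zeta(y,u)^T\Delta_1(w-EW)}{|\Delta_1|}.$$

They form a Euclidean class with the square integrable envelope $6\mu E|\Pi(w-W')|$. Since $\zeta(y,\cdot)$ is bounded and continuous, their $L^2$ norms tend to zero uniformly over $|\Delta_1|,|\Delta_2|\le\delta_n$, by dominated convergence. By (E2) and asymptotic equicontinuity, $P_n-P$ applied to them is uniformly $o_p(n^{-1/2})$. Finally, $P\{\zeta^T\Delta_1(W-EW)\}=0$ by independence. This proves (b). ∎

**Proof of Proposition 2.** Suppose first that there is an informative atom. Then

$$\tau:=-E[K1\{\tilde U=0\}]=\sum_uP(U=u)^2|\eta(u)|^2>0 .$$

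By symmetry $E\{K\operatorname{sgn}(\tilde U)\}=0$, so dominated convergence gives $\rho_I(z)=\tau|z|+o(|z|)$. Hence $D_I(G_h)=\tau E|\Delta_h\tilde W|+o(|h|)\ge c|h|$ for small $h$. Lemma 2 gives $Z_n(I,\Delta_h)=o_p(1)|h|$. By (A4),

$$0\le\mathcal C_n(h_n)\le-\{c-o_p(1)\}|h_n|,$$

so $h_n=0$ with probability tending to one.

Suppose next that there is no informative atom, and put $\ell(h)=D(h)+\frac12\mathrm{tr}(MS_h)$. If $h\to0$ and $h/|h|\to z$, Fatou's lemma in (A2) gives $\liminf\ell(h)/|h|^2\ge H(z)/2>0$. By compactness, $|h|^2\le C\ell(h)$ near zero. Then also $D(h)\le C\ell(h)$, and $N(h)\le C\ell(h)$ by Lemma 1. Now (A5) and Lemma 3(a), with small $\epsilon$, give

$$0\le\mathcal C_n(h_n)\le-\{\tfrac12-o_p(1)\}\ell(h_n)+O_p(n^{-1}).$$

Therefore

$$|h_n|^2+N(h_n)+D(h_n)=O_p(n^{-1}).\tag{A8}$$

This completes the proof. ∎

### A.5 Proof of asymptotic normality

**Proof of Proposition 3.** Let $e_h(t)=\exp(it^T\Delta_h\tilde W)$. In the norm of $L^2(\nu\times P)$, formula (A2) reads

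$$2D(h)=|e_h-1|^2.$$

Thus $\sqrt D$ is even and subadditive, and $D(h)\le C|h|^2$ on $\mathcal T$. If there is an informative atom, then $D(h)\ge c|h|$ near zero. In that case $\mathcal T=\{0\}$, and Proposition 2 gives the result. Assume from now on that there is none.

Write $h_n=z_n/\sqrt n+h_n^\perp$, with $z_n\in\mathcal T$ and $h_n^\perp\in\mathcal T^\perp$. If a sequence $h$ satisfies $\sqrt n\,h\to z$ with $nD(h)$ bounded, Fatou's lemma gives $z\in\mathcal T$. Together with (A8) and subadditivity, this implies

$$z_n=O_p(1),\qquad\sqrt n\,h_n^\perp=o_p(1),\qquad nD(h_n^\perp)=O_p(1).\tag{A9}$$

The component $h_n^\perp$ may still contribute a term of order $1/n$ to the criterion. We must show that it does not interact with $z_n$. Consider deterministic sequences $z\to z_0$ in $\mathcal T$ and $h^\perp$, with $\sqrt n\,h^\perp\to0$ and $nD(h^\perp)$ bounded. Then

$$2nD(z/\sqrt n+h^\perp)=\big|\sqrt n(e_{z/\sqrt n}-1)-\sqrt n(e_{-h^\perp}-1)\big|^2 .$$

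The first function converges in $L^2$ to $it^T\Delta_{z_0}\tilde W$, by dominated convergence. The second is bounded in $L^2$ and tends to zero pointwise, so it tends to zero weakly. Hence

$$n\{D(z/\sqrt n+h^\perp)-D(h^\perp)\}\to\int\mathrm{Var}(t^T\Delta_{z_0}W)\,\nu(dt).$$

This holds along all such sequences. By (A9), the corresponding approximation therefore holds in probability at $h^\perp=h_n^\perp$, uniformly for bounded $z\in\mathcal T$.

Let $\bar\xi_n=n^{-1/2}\sum_k\xi_k$. Combining the last approximation with (A5) and Lemma 3(b) gives

$$n\{\mathcal C_n(z/\sqrt n+h_n^\perp)-\mathcal C_n(h_n^\perp)\}=z^T\bar\xi_n-\tfrac12z^TJz+o_p(1),$$

uniformly for bounded $z\in\mathcal T$. The left side is maximal at $z_n$. Both $z_n$ and $J^{-1}\bar\xi_n$ are tight. Comparing the values at these two points gives $H(z_n-J^{-1}\bar\xi_n)=o_p(1)$. Since $J$ is positive definite, the expansion follows, and the central limit theorem gives the limit. ∎

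**Proof of Corollary 1.** Choose the orthogonal matrices so that $\alpha_nQ_{1n}=a_{h_n}$ and $\beta_nQ_{2n}=b_{h_n}$. Both claims follow from $a_h=\alpha+\alpha_\perp A+O(|h|^2)$ and $b_h=\beta+\beta_\perp B+O(|h|^2)$. ∎

**Proof of Corollary 2.** Assumption 2 holds by Proposition 1, and

$$H(h)=2\kappa\mathrm{Var}(h^TT)+\mathcal V^2(Y,U)|h|^2 .$$

This gives the formulas for $V$.

We next show that $E\zeta^2>0$ when there is no informative atom. Let $\Psi(u)=E[\phi(Y)1\{U\le u\}]$. Ties contribute nothing, so $\zeta(y,u)=-2\langle\phi(y),\Psi(u)\rangle$. By symmetry,

$$E[\zeta(Y,U)1\{U\le u\}]=-|\Psi(u)|^2 .$$

If $\zeta(Y,U)=0$ almost surely, then $\Psi\equiv0$ and so $g\equiv0$. This contradicts $\mathcal V^2(Y,U)>0$.

If $\kappa<\infty$, then $\rho_I(z)\le\kappa z^2/2$, which rules out informative atoms. The criterion for nonsingularity now follows from (4).

Finally, $\kappa=\pi^{-1}\int g$. If $U$ has density $f$, Plancherel's theorem gives $\kappa=2\int|\eta|^2f^2$. Here $|\eta(u)|^2=2E|Y_u-Y|-E|Y_u-Y_u'|-\mu=\mathcal E(u)$, where $Y_u$ has the conditional law and the variables are independent. ∎

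### A.6 Proofs of Propositions 4, 5 and 6

**Proof of Proposition 4.** Condition (5) gives $\tau=0$, so there is no informative atom. By symmetry, for $x>0$,

$$\rho_I'(x)=-E\{K\operatorname{sgn}(\tilde U+x)\}=-E[K1\{|\tilde U|\le x\}].$$

Thus $\rho_I(x)\sim c|x|^{1+\gamma}/(1+\gamma)$ as $x\to0$. As $\rho_I$ is bounded, it is at most a multiple of $|x|^{1+\gamma}$ everywhere. Dominated convergence in (A2) gives $D(h)=\Phi(h)+o(|h|^{1+\gamma})$.

Let $\Xi_n=2n^{-1/2}\sum_k\zeta(Y_k,U_k)(T_k-ET)$. It converges in distribution to $\Xi$, which is nonsingular because $E\zeta^2>0$. By (A5) and Lemma 3(b) with $\Delta_2=0$,

$$\mathcal C_n(h)=n^{-1/2}h^T\Xi_n-\Phi(h)+o_p(1)\big(n^{-1/2}|h|+|h|^{1+\gamma}\big),\qquad|h|\le\delta_n .$$

Since $\Phi(h)\asymp|h|^{1+\gamma}$ and $\mathcal C_n(h_n)\ge0$, we get $h_n=O_p(r_n)$ with $r_n=n^{-1/(2\gamma)}$. Uniformly on compact sets,

$$r_n^{-1-\gamma}\mathcal C_n(r_nz)=z^T\Xi_n-\Phi(z)+o_p(1).$$

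The function $\Phi$ is differentiable, strictly convex and superlinear. So $z^T\Xi-\Phi(z)$ has the unique maximizer $(\nabla\Phi)^{-1}(\Xi)$, and the argmax theorem [17, Theorem 3.2.2] applies. By homogeneity, the norm of the limit lies between two positive multiples of $|\Xi|^{1/\gamma}$. It is therefore nonzero almost surely, and its tail is heavier than any normal tail. ∎

**Proof of Proposition 5.** Let $(Y,U^*,W^*)\sim P_0$. Put $G=G_h$ and $\Lambda=(I+G^TG)^{-1}G^T$. Let $P_h$ be the law obtained from the two successive shears

$$W=W^*+\Lambda U^*,\qquad U=U^*-GW .$$

Then $vec(a_h^TXb_h)=L_h(U+GW)=L_hU^*$. The component of $vec(X)$ orthogonal to $\mathrm{Span}(b_h\otimes a_h)$ is a one-to-one linear function of

$$W-G^TU=(I+G^TG)W^* .$$

Hence Assumption 1 holds for $P_h$ with $(a_h,b_h)$.

Hellinger distance is invariant under invertible maps. The distance from $P_h$ to $P_0$ is therefore at most the sum of the distances produced by each shear alone. Condition on $(Y,U^*)$ for the first shear and on $W^*$ for the second. The two squared distances are then at most $C|\Lambda|^2E|U^*|^2$ and $CN(G_h)$. Since $\min(x^2,1)\le|x|$,

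$$N(G_h)\le2N(h)+2E|(G_h-\Delta_h)W^*|\le2N(h)+C|h|^2 .$$

Both squared distances are thus $O\{N(h)\}$, by Lemma 1.

If $nN(z_n)\to1$, the Hellinger affinity of $P_0^n$ and $P_{z_n}^n$ stays bounded away from zero. No test between them then has both error probabilities tending to zero. An estimator with the two stated properties would give such a test, because $\sqrt{N(h_1-h_2)}$ is a metric. ∎

**Proof of Proposition 6.** Write $vec(\hat a^TX\hat b)=\hat LU+\hat\Delta W$. Then $\|\hat L\|\le1$ and $\|\hat\Delta\|\le1$, and the norm in the proposition equals $|\hat\Delta|$. The pair $(\alpha,\beta)$, padded with zero columns, is feasible. So (A2) and Lemma 2 give

$$v(\hat L,0)\ge v(\hat L,\hat\Delta)\ge\mathcal V^2(Y,U)-o_p(1).$$

The pair $(\alpha\alpha^T\hat a,\beta\beta^T\hat b)$ is also feasible, and its reduced predictor is $\hat LU$. Therefore $D_{\hat L}(\hat\Delta)\le Z_n(\hat L,\hat\Delta)$. By Lemma 1 and Lemma 3(a), with probability tending to one,

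$$cN(\hat\Delta)\le\tfrac c2N(\hat\Delta)+O_p(n^{-1}).$$

Hence $|\hat\Delta|^2\le CN(\hat\Delta)=O_p(n^{-1})$. ∎
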